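# Hard-Label Extraction of Uniquely Determined ReLU Networks Can Cost $2^{\Omega(n^2)}$ Queries per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (ASIACRYPT 2024) recover the raw output of a ReLU network, up to a positive factor, from hard labels. Their attack applies when $n+1$ special activation patterns occur, where $n$ is the number of neurons. It makes $O(d_02^n\log(1/\epsilon))$ queries for input dimension $d_0$ and boundary precision $\epsilon$. They ask how to do without these patterns, and how $\epsilon$ governs the extraction error $\varepsilon$.

We construct a family of scalar-output networks with two hidden layers, each determined by its hard labels among all networks of its architecture. Within the family, the decision boundary can be learned with $O(\log(1/\epsilon))$ queries. Yet in exact real arithmetic, every attack needs $2^{\Omega(n^2)}\log(1/\varepsilon)$ queries in the worst case, for all $\varepsilon$ below an inverse polynomial. With vector outputs, one hidden layer gives the same lower bound. For scalar networks of fixed depth with $m$ parameters that are locally determined by finitely many boundary points, we show that locally $\varepsilon=O(\epsilon^{1/L})$ with $L\le 2^{O(m)}$, and that $L=2^{\Omega(m)}$ occurs. Our examples are not generic.

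## 1 Introduction

Model extraction is the task of reconstructing a neural network from its answers to chosen queries. When the answers are raw outputs, cryptanalytic attacks recover a functionally equivalent model for large classes of ReLU networks [2,4,10].

**Hard-Label Extraction.** Chen et al. [5] were the first to reach this goal from class labels alone. Their attack locates decision boundary points with precision $\epsilon$ and searches among them for $n+1$ special activation patterns. It uses $O(d_02^n\log(1/\epsilon))$ queries and time $O(n2^{n^2+n+k})$ for $k$ hidden layers. Their open problems include reducing these costs, using other patterns, handling vector outputs, and relating $\epsilon$ to the extraction error.

Carlini et al. [3] then gave an attack that is polynomial under heuristic assumptions, and it has since been refined [6,9]. Ito et al. [8] showed that neurons which almost never switch can make that attack exponential in the depth.

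**Known Obstacles.** Two obstacles affect every attack. First, the labels may not determine the function: $\max(x,0)-1$ and $\max(x+1,0)-2$ have the same labels. (For identifiability from raw outputs, see [7].) Second, part of the network may be hard to find. Jagielski et al. [10] obtain an exponential lower bound by hiding a small bump. Under hard labels, a tiny positive region makes the search as long as one likes.

Neither obstacle concerns the price of accuracy once the whole boundary has been found. To our knowledge, the following question has been open.

> *If the hard labels determine the network and its decision boundary is easy to learn, how many queries can each further bit of accuracy cost?*

### 1.1 Our Results and Techniques

**Results.** We use the extended functional equivalence of [5]. We place the free factor on the extracted model, so that the zero function is not a trivial solution.

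**Definition 1 (Equivalence).** A network $\hat\theta$ is *equivalent* to $\theta$ if $\lambda f_{\hat\theta}=f_\theta$ on $\mathbb R^{d_0}$ for some $\lambda>0$. It is *$\varepsilon$-equivalent* to $\theta$ if $|\lambda f_{\hat\theta}-f_\theta|\le\varepsilon$ on $[0,1]^{d_0}$ for some $\lambda>0$. For vector outputs, the first output is subtracted from all outputs beforehand.

**Theorem 1.** *Let $p\ge12$ be a multiple of $4$, and let $L=2^{p^2/8}+1$. There are $t_0=\Theta(p^{-2})$ and a continuous family $\theta(t,a)$, $(t,a)\in[0,t_0]^2$, of $2$-deep scalar networks with $d_0,d_1,d_2=\Theta(p)$ and parameters bounded by $p^{O(1)}$, such that:*

1. *Every network of this architecture with the same hard labels as $\theta(t,a)$ is equivalent to $\theta(t,a)$.*
2. *For a victim $\theta$ in the family, two raw-output queries reveal $(t,a)$. Also, $O(\log(1/\epsilon))$ hard-label queries yield a member with the same label as $\theta$ wherever $|f_\theta|>\epsilon$.*
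3. *Let $0<5\varepsilon\le t_1\le t_0$. Suppose that a hard-label attack in exact arithmetic returns an $\varepsilon$-equivalent network with probability at least $2/3$ for each $(t,a)\in[0,t_1]^2$. Then it makes at least $\frac L4\log_2(1/\varepsilon)$ queries in the worst case.*

Here $L=2^{\Omega(n^2)}$. So no attack that covers all networks determined by their labels can use $2^{O(n)}\log(1/\varepsilon)$ queries, or time $2^{o(n^2)}\log(1/\varepsilon)$. Since $t_1$ is arbitrary, this remains true for small $\varepsilon$ when the attacker already knows the parameters to any fixed accuracy.

**Theorem 2.** *Parts 1 and 3 of Theorem 1 also hold for a family of $1$-deep networks with $\Theta(p)$ inputs, neurons and outputs.*

To relate precision to error, let $X$ be a finite set of regular boundary points of a scalar network $\theta$ (see Section 2.1). Put $\mathrm{res}_X(\theta')=\max_{x\in X}|f_{\theta'}(x)|$. For $\theta'$ near $\theta$, this is, up to constant factors, the precision $\epsilon$ with which the boundary of $\theta'$ passes through $X$.

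**Definition 2 (Precision Exponent).** The network $\theta$ is *locally determined* if, for some $X$, every $\theta'$ near $\theta$ with $\mathrm{res}_X(\theta')=0$ is equivalent to $\theta$. Its *precision exponent* $\mathcal L(\theta)$ is the infimum of all $\ell\ge1$ such that, for some $X$ and $C$, every $\theta'$ near $\theta$ is $C\,\mathrm{res}_X(\theta')^{1/\ell}$-equivalent to $\theta$.

**Theorem 3.** *For locally determined $k$-deep scalar networks with $m$ parameters:*

1. *$\mathcal L(\theta)\le(k+1)(6k+3)^{m-1}$.*
2. *$\mathcal L(\theta)=1$ if $k=1$ and no output weight is zero. For every $k$, $\mathcal L(\theta)=1$ outside a null set of parameters.*
3. *The network $\theta(0,0)$ of Theorem 1 is locally determined, and its exponent is at least $L=2^{\Omega(m)}$.*

Thus the worst-case exponent jumps from $1$ for one hidden layer to $2^{\Theta(m)}$ for two.

**Techniques.** We build a network whose labels show only the constant entries of a partly specified low-rank matrix, while its raw output shows the remaining entries. The main work is to prove that any network with these labels and this architecture must complete the matrix correctly. Encoding equations by exhausting the neuron budget is an idea used for training problems in [1]. Recovering a hyperplane from two bends of the boundary comes from [3].

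The matrix performs repeated squaring, the classical source of large Łojasiewicz exponents (see [11], and [14] for a related effect in semidefinite completion). It fits quadratically many squarings into one matrix product by an index pattern modelled on Strassen's degeneration [13].

**Organization.** Sections 2 and 3 give definitions and auxiliary concepts. Section 4 constructs the victim models, and Section 5 shows that their labels determine them. Sections 6 and 7 treat queries and precision.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\sigma(u)=\max(u,0)$, and let $\mathbf e_l$ denote unit vectors. A *$k$-deep network* is $f_\theta=f_{k+1}\circ\sigma\circ\dots\circ\sigma\circ f_1$ with affine maps $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$. It has $n=d_1+\dots+d_k$ neurons. For a scalar output, the *hard label* is $1$ if $f_\theta>0$ and $0$ otherwise. For a vector output, it is the first index of a largest output.

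The *activation pattern* $\mathcal P$ of an input records which neurons have positive pre-activation. On inputs with pattern $\mathcal P$, a scalar network is an affine function $\Gamma_{\mathcal P}x+B_{\mathcal P}$. A *regular boundary point* is a zero of $f_\theta$ at which $\Gamma_{\mathcal P}\neq0$ and no pre-activation vanishes.

We use one external result.

**Fact 1 ([12, Corollary 6]).** *Let $F$ be a real polynomial map of degree $d$ in $m$ variables with $F(\theta)=0$. For some $C>0$ and all $\theta'$ near $\theta$,*
$$|F(\theta')|\ge C\,\mathrm{dist}(\theta',F^{-1}(0))^{d(6d-3)^{m-1}}.$$

### 2.2 Adversarial Goals and Assumptions

The attacker must output a network that is $\varepsilon$-equivalent to the victim.

- **Knowledge.** The attacker knows the architecture and the family.
- **Queries.** Queries are adaptive, possibly randomized, and range over $\mathbb R^{d_0}$.
- **Exact arithmetic.** Parameters and queries are real numbers, as in the idealized attack of [5]. Computation is free.

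## 3 Auxiliary Concepts

### 3.1 Kinks

A *shallow function* is an affine function plus a linear combination of terms $\sigma(\kappa)$ with $\kappa$ affine and nonconstant. Fix one equation $\kappa$ for each hyperplane. Since $\sigma(-\kappa)=\sigma(\kappa)-\kappa$, we may use only these equations. The coefficient of $\sigma(\kappa)$ is then unique, and we call it the *kink* on that hyperplane.

The kink can be read off near any point of the hyperplane. If a combination of first-layer outputs has a nonzero kink on a hyperplane, then that hyperplane belongs to a first-layer neuron.

### 3.2 Templates

Throughout the paper,
$$r=2p,\quad q=4p+1,\quad D=4p+2,\quad \rho=\frac1{16p},\quad \eta=\frac{\rho}{2q},\quad \tau=\frac\eta4,\quad t_0=\frac\eta{30}.$$

**Definition 3 (Template).** A *template* is a $D\times q$ matrix of constants and variables whose top left $r\times r$ block is the identity. Every row contains a variable. A variable may be repeated, but only within one row. The first $r$ rows are the *basis rows*. A *completion* is a matrix $M$ of rank $r$ obtained by assigning values to the variables. Equivalently, $M_{jl}=\sum_{i\le r}M_{ji}M_{il}$ for all $j,l$.

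**Lemma 1.** *There are a template $T(a,b)$ and a function $\delta$, with $0\le\delta(t)\le(2t)^L$ on $[0,t_0]$, such that:*

1. *The constants are $0,1,2$, except for one entry $a$ and one entry $b$. These two lie in different rows of one column $\star>r$. Outside the identity block, the constants of basis rows are $0$ or $a$.*
2. *For $t,a\in[0,t_0]$ and $b=2a+2\delta(t)$, exactly one completion $M(t,a)$ has all its variables in $[-\rho/2,\rho/2]$.*
3. *$M(t,a)$ is continuous in $(t,a)$. Its variables lie in $[-\eta/10,\eta/10]$, and one of them equals $t$.*

*Proof.* See Appendix A. ∎

## 4 Construction of the Victim Models

### 4.1 Hiding a Completion in One Layer

Let $M=M(t,a)$. Number the variables of row $j$ from $1$ to $k_j$, and call their values $\mu_{jk}$. Let $\nu_j(l)$ be the number of the variable in column $l$, or $0$ if that entry is constant. Let $C$ be $M$ with all variables set to $0$. Add a column $0$ by $M_{j0}=\sum_{i=1}^rM_{ji}$ and $C_{j0}=\sum_{i=1}^rC_{ji}$.

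For $x=(v,w,s_1,s_2)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^2$, define
$$\xi_0=8s_1-7,\qquad \xi_l=8v_l+3s_1+3s_2-5,\qquad \zeta_k=8w_k-4,\qquad h_i=\sum_{l=0}^qM_{il}\xi_l\quad(i\le r).$$
With the ramp $R(u)=\sigma(u)-\sigma(u-2)$, put
$$H_j=\sum_{i=1}^rM_{ji}\sigma(h_i)-(M_{j0}-C_{j0})\sigma(\xi_0)-\sum_{l=1}^q(M_{jl}-C_{jl})R(\xi_l)+\sum_{k\le k_j}\mu_{jk}R(\zeta_k).$$

Two penalties will confine row $j$ to inputs where the variables cancel in $H_j$. Consider the inequalities
$$s_1+\sum_kw_k\le1,\qquad s_1+\sum_{l:\nu_j(l)>0}v_l\le1,\qquad v_l+s_1+s_2\le2\quad(1\le l\le q),$$
together with $v_j+s_1\le1$ if $j\le r$, or $s_1\le s_2$ if $j>r$.

The first penalty $U_j$ is the sum of $\sigma(\text{left side}-\text{right side})$ over these inequalities, plus one term
$$3\sigma(\chi)-\sigma(2\chi-1)+2\sigma(1-\chi)-2$$
for each coordinate $\chi$ of $x$. This term vanishes on $\{0,1\}$ and is at least $\mathrm{dist}(\chi,\{0,1\})$. In basis rows, the coordinates $v_1,\dots,v_r$ are *relaxed*: their term is instead $\sigma(\chi)+\sigma(1-\chi)-1=\mathrm{dist}(\chi,[0,1])$.

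The second penalty is
$$V_j=\sigma(\Lambda_j-s_1)+\sigma(-\Lambda_j-s_1),\qquad \Lambda_j=\sum_l\nu_j(l)v_l-\sum_{k\le k_j}kw_k.$$
For $1\le j\le D$, set
$$g_j=\eta-KU_j-2\eta V_j+H_j.$$

Let $x_c=(0,0,1,1)$ be the *centre*. Define $g_j^\circ$ like $g_j$, but replace $H_j$ by $\sum_{l=0}^qC_{jl}\xi_l$ when $\|x-x_c\|_\infty\le1/50$, and by $0$ elsewhere. Thus $g_j^\circ$ does not involve the values of the variables.

**Lemma 2.** *For a suitable $K=O(q^3)$, we have $\sigma(g_j)=\sigma(g_j^\circ)$ everywhere.*

*Proof.* Put $\delta_0=1/(50q^2)$. Both $|H_j|$ and $|\sum_lC_{jl}\xi_l|$ are $O(q)(1+\|x\|_\infty)$, and $\|x\|_\infty\le1+U_j$. So a suitable $K$ makes $g_j$ and $g_j^\circ$ negative wherever $U_j\ge\delta_0$.

Suppose that $U_j(x)<\delta_0$. Round each coordinate to the nearest bit, or into $[0,1]$ if it is relaxed. Each inequality is now violated by less than $\delta_0$, so those involving only bits hold. Any other violated inequality contains one relaxed coordinate, which is below $\delta_0$; set it to $0$. This gives $\bar x$ with $U_j(\bar x)=0$ and $\|x-\bar x\|_\infty\le2\delta_0$.

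At $x$ we have $|h_i-\xi_0-\xi_i|<1/10$ and $R(\zeta_k)=2\bar w_k$. Unless $\bar s_1=\bar s_2=1$, we also have $R(\xi_l)=2\bar v_l$ for every unrelaxed $v_l$. There are three cases.

- **$\bar s_1=0$.** Then $\xi_0$ and all $h_i$ are negative, so $H_j=2\sum_k\mu_{jk}\bar w_k-2\sum_{\nu_j(l)>0}\mu_{j,\nu_j(l)}\bar v_l$. Each sum has at most one nonzero bit. If $\Lambda_j(\bar x)=0$, the sums cancel. Otherwise $V_j(x)\ge3/4$ and $|H_j|<\eta/2$, so $g_j$ and $g_j^\circ$ are both negative.
- **$\bar s_1=1$, $\bar s_2=0$.** Then $j\le r$, $\bar w=0$, and $\bar v$ vanishes at $j$ and on the variable columns. Hence $H_j=\sigma(h_j)=0$.
- **$\bar s_1=\bar s_2=1$.** Then $\bar x=x_c$, all $\xi_l$ lie in $(0,2)$, and all $h_i$ are positive. Since $M$ is a completion, $H_j=\sum_lC_{jl}\xi_l$. ∎

**Public and Secret Neurons.** We call $h_1,\dots,h_r$ the *secret* neurons. All other neurons above are *public*, and we merge those that are positive multiples of each other. Let $n_0=\Theta(p)$ be the total number of neurons.

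No two public neurons share a hyperplane. Indeed, only the $1-\chi$ have a positive constant term, $\chi-1$ does not occur, and the neurons without constant term are $\chi$, $s_1-s_2$ and $\pm\Lambda_j-s_1$. No secret hyperplane is public, since $h_i$ has coefficients close to $(8,11,3)$ on $(v_i,s_1,s_2)$.

We add a row $0$ with $g_0=\eta_0\sum_{\kappa\text{ public}}\sigma(\kappa)$. Here $\eta_0>0$ is chosen so that $g_0\le\tau/2$ on the unit cube.

**Anchors and Probes.** The *anchors* of row $0$ are all points of the unit cube. Those of row $j\ge1$ are listed below, with unmentioned coordinates equal to $0$.

- The origin, the centre, and the point $s_2=1$.
- For each $l$, the point $v=\mathbf e_l$, $w=\mathbf e_{\nu_j(l)}$, where $w=0$ if $\nu_j(l)=0$. For each $k>k_j$, the point $w=\mathbf e_k$.
- If $j\le r$, all points with $v\in[0,1]^r\times\{0\}^{q-r}$ and either $s_1=0$, or $s_1=1$ and $v_j=0$.

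At these points $U_j=V_j=0$, so $g_j\ge\eta$. Every public hyperplane contains an anchor of row $j$, except possibly those of the *masks*
$$\xi_0,\quad \xi_l,\quad \xi_l-2,\quad \zeta_k,\quad \zeta_k-2,\quad 2v_l-1,\quad 2s_1-1,\quad 2s_2-1.$$
For basis rows, the masks that involve $v_1,\dots,v_r$ also vanish at an anchor. For row $0$, all masks do.

For $1\le k\le k_j$, the *probes* of row $j$ are the point $w=\mathbf e_k$ and the points $v=\mathbf e_l$ with $\nu_j(l)=k$. There we have, respectively,
$$g_j=\eta-2\eta k\pm2\mu_{jk}<0.\tag{1}$$

### 4.2 The Complete Networks

Add inputs $y=(y',y'',\gamma)$, with one first-layer neuron $\sigma(y_l)$ for each coordinate. The vectors $y'$ and $y''$ are indexed by $0,\dots,D$. The coordinates $\gamma_1,\gamma_2,\dots$ form three blocks $J_1,J_2,J_3$ of sizes $2D+2$, $2D+2$ and $n_0+D+1$. So $d_1=n_0+\dim y\le150p$. Put
$$\varphi_j(y)=\sigma(y'_j)+\sigma(y''_j)+\sum_l\frac{\sigma(\gamma_l)}{j+l}.$$
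Every square submatrix of the Cauchy matrix $(1/(j+l))$ is invertible.

**Scalar Output.** The network $\theta(t,a)$ of Theorem 1 is
$$f=\sum_{j=0}^D\sigma(z_j)-\tau,\qquad z_0=g_0+\varphi_0-\tau,\qquad z_j=g_j+\varphi_0-\varphi_j-2\tau\quad(j\ge1).$$
If $\varphi_0>2\tau$, then $f>0$. Otherwise, by Lemma 2, $f$ is unchanged when each $g_j$ with $j\ge1$ is replaced by $g_j^\circ$.

Let $S_j$ be the part of the boundary where $z_j=\tau$ and all other $z_i$ are negative. Above every anchor of row $j$ there is a point of $S_j$ with $y'>0$, $y''=0$ and $\gamma=0$. To find it, take $y'_0=\tau/4$ if $j\ge1$, solve for $y'_j$, and make the other $y'_i$ large. Above the origin, such $y$ give $z$ any prescribed value in $[0,\tau]^{D+1}$. The same holds with $y'$ and $y''$ exchanged.

**Vector Output.** The network of Theorem 2 has a first class $\bot$ with output $0$. Its other outputs are $F_0=\eta+g_0-\varphi_0$ and $F_j=g_j-\varphi_j$ for $j\ge1$. Class $j\ge1$ can win only if $g_j>0$, so replacing $g_j$ by $g_j^\circ$ again preserves the labels.

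*Remark 1.* The neurons $s_1$ and $\pm\Lambda_j-s_1$ are never all active. So the patterns required in [5] do not all occur, and Theorem 1 is consistent with that attack.

## 5 The Hard Labels Determine the Victim Models

In this section $Z=(Z_0,\dots,Z_D)$ stands for $z$ or $F$, up to additive constants.

### 5.1 Rigidity of the First Layer

**Lemma 3.** *Let $\widetilde Z_0,\dots,\widetilde Z_D$ be affine functions of the outputs of any one layer of $d_1$ ReLU neurons, and put $E=\widetilde Z-Z$. Suppose that for each row $j$:*

- *(a) $E_j$ has no kink on any hyperplane $y_l=0$, or on any public hyperplane containing an anchor of row $j$;*
- *(b) for each anchor $x$ of row $j$ with $0/1$ coordinates, $E_j$ vanishes near some point $(x,y)$;*
- *(c) for each probe $x$ of row $j$, we have $g_j(x)+E_j(x,y)\le\eta$ for some $y$.*

*Then $E=0$.*

*Proof.* By (a), $\widetilde Z$ has a nonzero kink on every public hyperplane and on every hyperplane $y_l=0$. This leaves at most $r$ *spare* neurons $\hat h_i$. With $M_{0i}=0$, we can write
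$$E_j=\text{affine}+\sum_{\kappa\text{ mask}}\beta_{j\kappa}\sigma(\kappa)+\sum_ic_{ji}\sigma(\hat h_i)-\sum_iM_{ji}\sigma(h_i).\tag{2}$$

**Step 1: locate the spare neurons.** Let $j$ be a basis row. Take generic points above the origin and above the centre near which $E_j=0$, and subtract the two affine forms of (2). This shows that a linear combination of the $\hat h_i$ equals $h_j$ plus a combination of $\xi_0,\xi_{r+1},\dots,\xi_q$, $2s_1-1$ and $2s_2-1$.

This function has gradient $8\mathbf e_j$ in $(v_1,\dots,v_r)$ and does not involve $w$ or $y$. There are $r$ basis rows. So there are exactly $r$ spare neurons, they do not involve $w$ or $y$, and their gradients in $(v_1,\dots,v_r)$ are independent.

Orient the spare neurons to be negative at one generic point very close to the origin. The masks and secret neurons are negative there too. Hence the affine term in (2) is zero, and $E$ depends only on $x$.

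**Step 2: read off new values of the variables.** Let $j\ge1$. Assume for now that each $\hat h_i$ with $c_{ji}\ne0$ is inactive near the $0/1$ anchors of row $j$ with $s_1=0$. Near these anchors only masks contribute to (2).

The anchor $s_2=1$ shows that the coefficient of $2s_2-1$ is zero. An anchor $v=\mathbf e_l$, $w=\mathbf e_k$ gives an identity
$$\beta_1\xi_l+\beta_2(\xi_l-2)+\beta_3(2v_l-1)+\beta_4\zeta_k+\beta_5(\zeta_k-2)=0.$$
Comparing the coefficients of $s_1$, $v_l$, $w_k$ and $1$ gives $\beta_3=0$ and $\beta_2=-\beta_1=\beta_4=-\beta_5$. For the anchors with only $v=\mathbf e_l$ or only $w=\mathbf e_k$, the same comparison makes all coefficients involved zero. So the mask part of (2) is
$$\beta\,\sigma(\xi_0)+\beta'\sigma(2s_1-1)-\sum_{\nu_j(l)>0}\Delta_{\nu_j(l)}R(\xi_l)+\sum_{k\le k_j}\Delta_kR(\zeta_k)$$
for some numbers $\beta,\beta',\Delta_k$.

Let $\widehat M_j$ be row $j$ of the template with values $\mu_{jk}+\Delta_k$. The spare neurons ignore $w$, so they contribute nothing at the probes. By (1) and (c),
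$$|\mu_{jk}+\Delta_k|\le\eta k\le\rho/2.$$
At a generic point near the centre, (2) gives
$$\sum_{i\text{ active}}c_{ji}\hat h_i=(M_{j0}-\beta)\xi_0-\beta'(2s_1-1)+\sum_{l=1}^q\widehat M_{jl}\xi_l.\tag{3}$$

**Step 3: the basis rows.** Let $j$ be a basis row, and put $I_j=\{i:c_{ji}\ne0\}$. Differentiate (2) in $v_1,\dots,v_r$ near a $0/1$ anchor other than the centre. Only spare neurons contribute. By Step 1, every $\hat h_i$ with $i\in I_j$ is therefore inactive there. So Step 2 applies, and the anchor $s_1=1$ gives $\beta=\beta'=0$. The right side of (3) is thus
$$\tilde h_j=\xi_0+\xi_j+\sum_{l>r}\widehat M_{jl}\xi_l,\qquad\text{where }\sum_{l>r}|\widehat M_{jl}|<\tfrac1{10}.$$
The $\tilde h_j$ are independent. Hence they span the same space as the $\hat h_i$, every $\hat h_i$ is positive at the centre, and every $I_j$ is nonempty.

Suppose that $i\in I_j\cap I_{j'}$ with $j\neq j'$. Then $\hat h_i\le0$ on the convex hull of the anchors of these two rows with $(s_1,s_2)=(1,0)$. That hull contains all points with $(s_1,s_2)=(1,0)$, $w=0$ and $v\in[0,1/2]^r\times\{0\}^{q-r}$. Choose
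$$v_u=\tfrac38\Big(1+\sum_{l>r}\widehat M_{ul}\Big)\qquad(u\le r).$$
At this point each $\tilde h_u$ has the same value as at the centre. Then so does $\hat h_i$, a contradiction.

So the $I_j$ are distinct singletons. After renumbering and positive rescaling, $\hat h_j=\tilde h_j$ and $c_{jj}=1$.

**Step 4: the other rows.** Each $\tilde h_i$ is negative at all $0/1$ points with $s_1=0$, so Step 2 applies to every $j>r$. The functions $\xi_0,\dots,\xi_q,2s_1-1$ are linearly independent. So (3) gives $\beta'=0$ and $\widehat M_j=\sum_ic_{ji}\widehat M_i$.

Thus $\widehat M$ is a completion with variables in $[-\rho/2,\rho/2]$, and $\widehat M=M$ by Lemma 1. It follows that $\Delta_k=0$, $\hat h_i=h_i$, $c_{ji}=M_{ji}$ and $\beta=0$. Hence $E_j=0$ for all $j\ge1$.

Row $0$ has no mask terms, and the centre gives $\sum_ic_{0i}\hat h_i=0$. So $E_0=0$ as well. ∎

### 5.2 Choosing Good Boundary Points

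**Lemma 4.** *Let $I$ be one row or the set of all rows. Let $\pi^\circ$ be an input with $y'_I>0$ and $\gamma_{J_1}=0$, and fix at most $2d_1$ hyperplanes. Then there is a point $\pi$ arbitrarily close to $\pi^\circ$, differing from it only in $y'_I$ and $\gamma_{J_1}$, such that $Z_I(\pi)=Z_I(\pi^\circ)$ and the following holds.*

*Near $\pi$, every shallow function $\Psi$ with kinks only on the given hyperplanes has the form $G\cdot Z_I+\psi$, where $G$ is constant and $\psi$ does not involve $y'_I$. If $I=\{j\}$ and $\Psi$ vanishes near $\pi$ on the set $\{Z_j=Z_j(\pi)\}$, then $\Psi$ is a multiple of $Z_j-Z_j(\pi)$ near $\pi$.*

*The same holds with $(y'',J_2)$ in place of $(y',J_1)$.*

*Proof.* The equation $Z_I(\pi)=Z_I(\pi^\circ)$ reads $y'_I=\text{const}+A\,\sigma(\gamma_{J_1})$. Every nontrivial combination of the rows of $A$ is a nontrivial combination of Cauchy rows, so it has at least $D+2$ nonzero entries.

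Suppose that a hyperplane involving $y'_I$ contains the part of this graph above some orthant of $\gamma_{J_1}$. Then its equation fixes at least $D+2$ signs of that orthant. Since $2d_1<2^{D+2}$, some orthant is covered by none of the hyperplanes. Take $\pi$ above a small generic point of that orthant.

No given hyperplane through $\pi$ involves $y'_I$. So near $\pi$, both $\Psi$ and $Z_I$ have constant derivative in $y'_I$, and that of $Z_I$ is invertible. This gives the first claim. For the second, the level set is a graph over the coordinates other than $y'_j$, so $\psi$ is constant. ∎

### 5.3 Scalar Outputs

*Proof of Theorem 1, part 1.* Let $\hat\theta$ have the same labels as the victim, and let $\hat z$ be its vector of second-layer pre-activations. Put
$$\Omega_c=\Big\{u\in\mathbb R^{D+1}:\sum_j\sigma(u_j)>c\Big\}.$$
The label is $1$ exactly when $z\in\Omega_\tau$.

**Step 1: match the second layer up to a linear map.** Apply Lemma 4, with all rows and the first-layer hyperplanes of both networks, at two points above the origin. We obtain $\pi_0$ with $z=\tau\mathbf e_0$, $y''=0$ and $\gamma=0$ outside $J_1$. We also obtain $\pi_1$ with $z=\tau\mathbf e_1$, $y'=0$ and $\gamma=0$ outside $J_2$.

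Near $\pi_0$ we have $\hat z=Gz+\psi$, where $\psi$ does not involve $y'$, and $z$ varies freely with $y'$. Near $\tau\mathbf e_0$, the complement of $\Omega_\tau$ is a convex cone with apex $\tau\mathbf e_0$ that contains no line. So no small nonzero translation preserves it locally. The label is a function of $\hat z$, so a kernel vector of $G$ would give such a translation. Hence $G$ is invertible. A variation of $\psi$ would give such a translation too, so $\psi$ is constant near $\pi_0$.

The same holds near $\pi_1$. The matrix $G$ is the same there, because the kinks on the hyperplanes $\gamma_l=0$, $l\in J_3$, determine it.

Put $\tilde z=G^{-1}\hat z+\text{const}$, with the constant chosen below. Then $\tilde z-z$ is constant near $\pi_0$ and near $\pi_1$. Every hyperplane $y_l=0$ passes through one of these points, so $\tilde z-z$ has no kink on it.

**Step 2: recover the output layer.** Write $f_{\hat\theta}=\Phi(\tilde z)$, where $\Phi$ is a $1$-deep network with $D+1$ neurons. Near $\tilde z(\pi_0)$, the boundary of $\{\Phi>0\}$ is a translate of the graph $u_0=\tau-\sum_{j\ge1}\sigma(u_j)$.

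For each $j\ge1$, this graph bends along $2^{D-1}$ distinct flats of codimension $2$ inside $\{u_j=0\}$. Each bend lies in the hyperplane of a neuron of $\Phi$ with nonzero output weight. Since $2^{D-1}>D+1$, one such hyperplane contains two bends, so it is the translate of $\{u_j=0\}$. The point $\pi_1$ gives the same conclusion for $j=0$.

So we can choose the constant in $\tilde z$ such that
$$\Phi(u)=\sum_j\lambda_j\sigma(\pm u_j)+\text{const},\qquad \lambda_j\ne0,$$
and $\tilde z_j(\pi_0)=0$ for $j\ge1$.

The function $\Phi$ vanishes on the facet with normal $\mathbf e_0$, where $u_j<0$ for all $j\ge1$. So these signs are all $+$, and by symmetry so is the sign for $j=0$. It also vanishes on the facet with normal $\mathbf e_0+\mathbf e_j$, where $u_j>0$ and $u_0<\tilde\tau:=\tilde z_0(\pi_0)$. This forces $\tilde\tau>0$ and $\lambda_j=\lambda_0$. Hence
$$f_{\hat\theta}=\lambda_0\Big(\sum_j\sigma(\tilde z_j)-\tilde\tau\Big),$$
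and the labels give $\lambda_0>0$.

**Step 3: match the rows at their anchors.** Put $E_j=(\tilde z_j-\tilde\tau)-(z_j-\tau)$. By Step 1, at most $n_0$ first-layer hyperplanes of $\hat\theta$ are not of the form $y_l=0$. Let $\mathcal V$ be the space of directions supported on $\gamma_{J_3}$ and parallel to all of these. The derivative of $E$ along any such direction is a global constant, and it is zero near $\pi_0$. So $E$ is invariant under $\mathcal V$.

Since $\dim\mathcal V\ge D+1$, the space $\mathcal V$ projects onto some set $J_4\subseteq J_3$ of $D+1$ coordinates. Above an anchor of row $j$, take $\pi^\circ\in S_j$ with $y'>0$ and $\gamma_{J_1}=0$, with $\gamma$ small and positive on $J_4$, and with $\gamma$ negative on $J_3\setminus J_4$.

Let $\pi\in S_j$ be near $\pi^\circ$. Small moves from $\pi$ along $\mathcal V$ keep $E$ fixed, while $z$ covers a neighbourhood of $z(\pi)$. So near $\tilde z(\pi)$, the set $\Omega_{\tilde\tau}$ is a half-space with normal $\mathbf e_j$. The only facet of $\Omega_{\tilde\tau}$ with this normal lies in $\{u_j=\tilde\tau\}$. Hence $E_j(\pi)=0$.

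By Lemma 4, $E_j$ is a multiple of $z_j-\tau$ near some such point above the anchor. Invariance under $\mathcal V$ makes this multiple zero. Together with Step 1, this proves (a) and (b) of Lemma 3.

**Step 4: conclude.** At a probe of row $j$, take $\varphi_0=\varphi_j=0$ and all other $\varphi_i$ large. The label is $0$, so $\tilde z_j\le\tilde\tau$. This gives $g_j+E_j\le3\tau<\eta$, which is (c).

By Lemma 3, $E=0$. Since $\tilde z_1(\pi_0)=z_1(\pi_0)=0$, we get $\tilde\tau=\tau$. Therefore $f_{\hat\theta}=\lambda_0f$. ∎

### 5.4 Vector Outputs

*Proof of Theorem 2, part 1.* Take a network with the same labels, and let $\widehat F_j$ be its output for class $j$ minus its output for $\bot$.

Above an anchor of row $j$, choose $y'>0$, $y''=0$ and $\gamma=0$ such that $F_j=0$ and all other $F_i$ are negative. Nearby, the set $\{F_j=0\}$ separates the labels $\bot$ and $j$, so $\widehat F_j$ vanishes on it. By Lemma 4, $\widehat F_j=\lambda_jF_j$ near a point above the anchor, and the labels give $\lambda_j>0$. The kinks on the block $J_3$ show that $\lambda_j$ depends only on $j$.

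Repeating this with $(y'',J_2)$ covers all hyperplanes $y_l=0$. So the functions $\widehat F_j/\lambda_j$ satisfy (a) and (b). At a probe, with $\varphi_j=0$ and the other $\varphi_i$ large, the label is $\bot$. Hence $\widehat F_j\le0$ there, which gives (c).

By Lemma 3, $\widehat F_j=\lambda_jF_j$ everywhere. Finally, above the origin, classes $0$ and $j$ share a boundary at which $F_0=F_j=\eta/2$. Thus $\lambda_j=\lambda_0$. ∎

## 6 Query Complexity

**Lemma 5.** *In either family, for $t>0$, no network is $(t/5)$-equivalent to both $\theta(0,a)$ and $\theta(t,a)$.*

*Proof.* Let $\mu_{jk}=t$, and let $x$ be the origin or the probe $w=\mathbf e_k$. In the scalar case, set $y'_0=1$ and $y'_i=y''_i=1$ for $i\notin\{0,j\}$. Then $f=g_0+g_j+2-4\tau$. In the vector case, set $y'_j=y''_j=1$, so that $F_j=g_j-2$. In both cases the other coordinates of $y$ are $0$.

We thus have two inputs in the unit cube whose outputs have absolute value in $[3/2,5/2]$. The first output does not depend on $(t,a)$. By (1), the second is a constant plus $2t$.

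Suppose that one network is $\varepsilon$-equivalent to both victims, with $\varepsilon=t/5$. By the first input, the ratio of its two scaling factors, in either order, is at most $1+2\varepsilon$. The second input then gives $2t\le8\varepsilon$, a contradiction. ∎

*Proof of Theorem 1, part 2.* The raw output at the second input above reveals $t$. A similar query at the centre, for the row containing $a$, reveals $a$.

For hard labels, note that $g_j(x_c)=\eta+\sum_lC_{jl}$. So binary search for $S_j$ above the centre locates $a$ and $b$ in intervals of length $\epsilon/4$. Choose any member of the family consistent with these intervals.

Where $\varphi_0>2\tau$, all members have label $1$. Elsewhere, by Section 4.2, two members with constants $(a,b)$ and $(a',b')$ satisfy
$$|f-f'|\le2|a-a'|+2|b-b'|.\tag{4}$$
For the victim and the chosen member this is at most $\epsilon$. ∎

*Proof of part 3 of Theorems 1 and 2.* Fix a query. By Section 4.2, its label depends on the victim only through a term $a\xi_\star$ in one row and a term $b\xi_\star$ in another. So the label takes at most three values over the family. It is determined by comparing each of $a$, $b$, $b+a$ and $b-a$ with one threshold that depends only on the query.

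Let $t=5\varepsilon$ and $\delta=\delta(t)\le(10\varepsilon)^L$. The victims $\theta(0,a)$ and $\theta(t,a)$ have $b=2a$ and $b=2a+2\delta$. So the query distinguishes them only for $a$ in a set of measure at most $4\delta$.

Draw $a$ uniformly from $[0,t_1]$, and choose one of these two victims by a fair coin. Fix the attacker's randomness so that it succeeds with probability at least $2/3$. An attack with $Q$ queries is then a ternary tree with fewer than $3^Q/2$ internal nodes. Hence the two transcripts differ only for $a$ in a set of measure at most $2\delta3^Q$.

When the transcripts agree, the attack fails on one of the two victims, by Lemma 5. So they must differ with probability at least $1/3$. Since $5\varepsilon\le t_1$ and $\varepsilon\le1/100$, we obtain
$$3^Q\ge\frac{t_1}{6\delta}\ge\varepsilon^{2-L/2}.$$
This gives $Q\ge\frac L4\log_2(1/\varepsilon)$. ∎

## 7 The Influence of the Precision

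*Proof of Theorem 3, parts 1 and 2.* Let $X$ determine $\theta$ locally. Near $\theta$, the points of $X$ keep their patterns. So $\theta'\mapsto(f_{\theta'}(x))_{x\in X}$ is a polynomial map of degree at most $k+1$. Its zeros near $\theta$ are equivalent to $\theta$, with a factor close to $1$. Hence the error of $\theta'$ is at most a constant times its distance from the zero set. Fact 1 gives part 1.

If $k=1$ and the output weights are nonzero, rescale the neurons of $\theta'$ so that its output weights equal those of $\theta$. The map is linear in the remaining parameters, so the distance is $O(\mathrm{res}_X(\theta'))$.

For general $k$, enlarge $X$ so that each of its patterns occurs at $d_0$ affinely independent points. Then $\mathrm{res}_X(\theta')$ is comparable to $|\mathcal S(\theta')-\mathcal S(\theta)|$, where $\mathcal S$ lists the tuples $(\Gamma_{\mathcal P},B_{\mathcal P})/\|\Gamma_{\mathcal P}\|_2$ for these patterns. There are finitely many such maps $\mathcal S$, and each is analytic on its domain. So outside a null set they all have locally constant rank. There, the constant rank theorem again bounds the distance by $O(\mathrm{res}_X(\theta'))$. ∎

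*Proof of Theorem 3, part 3.* Let $\theta=\theta(0,0)$. Every boundary point has $\varphi_0\le2\tau$. So (4) gives $\mathrm{res}_X(\theta(t,0))\le4(2t)^L$ for every $X$. By Lemma 5, $\theta(t,0)$ is not $(t/5)$-equivalent to $\theta$. Letting $t\to0$ gives $\mathcal L(\theta)\ge L$.

It remains to show that $\theta$ is locally determined. For each pattern of a regular boundary point, put $d_0$ affinely independent such points into $X$. Let $\theta'$ be close to $\theta$ and vanish on $X$. Scale its output weights to $1$, so that $f_{\theta'}=\sum_j\sigma(\hat z_j)-\hat\tau$. Put $Z_j=z_j-\tau$ and $\widehat Z_j=\hat z_j-\hat\tau$.

Take one of the points $\pi\in S_j$ described in Section 4.2, say with $y'>0$. Near $\pi$, the set $S_j$ is a graph over the coordinates other than $y'_j$. So the pattern $\mathcal P$ of every open first-layer cell adjacent to $\pi$ occurs on $S_j$. The corresponding affine forms therefore satisfy $\widehat Z_j^{\mathcal P}=\lambda_{\mathcal P}Z_j^{\mathcal P}$, with $\lambda_{\mathcal P}$ close to $1$.

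Let $\kappa$ be a public neuron or a neuron $y_l$ that vanishes at $\pi$. Let $\beta$ be its weight in $Z_j$, and let $\hat\kappa,\hat\beta$ be their counterparts in $\theta'$. Take adjacent cells $\mathcal P,\mathcal P'$ that differ only in that $\kappa$ is active in $\mathcal P'$. Then
$$\hat\beta\hat\kappa=(\lambda_{\mathcal P'}-\lambda_{\mathcal P})Z_j^{\mathcal P}+\lambda_{\mathcal P'}\beta\kappa.$$

Now switch a neuron $\gamma_l\ne\kappa$ in both patterns. The left side stays the same, while $Z_j^{\mathcal P}$ changes by a nonzero multiple of $\gamma_l$. The functions $Z_j^{\mathcal P},\gamma_l,\kappa$ are independent, since only the first involves $y'_j$. Comparing the two identities gives $\lambda_{\mathcal P'}=\lambda_{\mathcal P}$ and $\hat\beta\hat\kappa=\lambda_{\mathcal P}\beta\kappa$.

Taking $\kappa=\gamma_1$ shows that $\lambda_{\mathcal P}=\lambda_j$ depends only on $j$. Each public neuron and each neuron $y_l$ occurs in this argument with $\beta\ne0$ for some row. So each $\hat\kappa$ is a positive multiple of $\kappa$.

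The functions $\widehat Z_j/\lambda_j$ now satisfy Lemma 3. Condition (a) follows from $\hat\beta\hat\kappa=\lambda_j\beta\kappa$, since the perturbed secret hyperplanes are not public. Condition (b) holds because the secret neurons are nonzero at $0/1$ points and keep their signs. Condition (c) holds by (1) and continuity. Hence $\widehat Z_j=\lambda_jZ_j$.

Finally, take a regular boundary point with $y'>0$ and all $z_j>0$. Near it, $\sum_j\lambda_j(z_j-\tau)+D\hat\tau$ is a multiple of $\sum_jz_j-\tau$. So all $\lambda_j$ equal one number $\lambda$, and $\hat\tau=\lambda\tau$. Thus $f_{\theta'}=\lambda f_\theta$. ∎

## 8 Conclusion

Hard labels can determine a network, and reveal its decision boundary cheaply, while each bit of its raw output costs $2^{\Omega(n^2)}$ queries. The bound is asymptotic and worst-case, and it uses real-valued parameters. By Theorem 3, almost every locally determined scalar network has exponent $1$.

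Two questions remain:

- Our first layer is wider than the input. Can the exponent be exponential when the widths do not increase and all weight matrices have full rank?
- How large is the constant $C$ of Definition 2 for trained networks?

## A Proof of Lemma 1

Let $N=p^2/8$, and let $e\in\{+1,-1\}$. Index the basis rows and the first $r$ columns by $(e,\alpha)$ with $\alpha\in\mathbb Z_{p+e}$. The other columns are $[e,\alpha]$ with $\alpha\in\mathbb Z_{p+3e}$, and $\star$. An integer in the second position is read modulo the relevant number. Indices $i$ range over $0,\dots,N$.

**The Template.** Basis row $(e,\alpha)$ has a variable $u_i^e$ in column $[e,i]$ for each $i\equiv\alpha\pmod{p+e}$. In column $\star$, row $(-,0)$ has $u_0^-$ and row $(+,N)$ has $a$. All other entries of the basis rows outside the identity block are $0$.

We call the first $r$ entries of each remaining row its *coefficients*. Unspecified coefficients are $0$, and the other unspecified entries are fresh variables.

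- **Step row $(e,\alpha)$.** It has coefficient $1$ at $(e,\alpha)$ and $(e,\alpha+1)$. For $i\equiv\alpha$ or $\alpha+1\pmod{p+e}$, it has its own variable $\bar u_i$ in column $[e,i]$. For $i\equiv\alpha$ with $i<N$, the variable $\bar u_i$ is also its coefficient at $(-e,i)$, and $\bar u_{i+1}$ also appears in column $[-e,i]$.
- **Start row.** It has coefficient $1$ at $(+,0)$ and $(-,0)$. One variable fills both $[+,0]$ and $[-,0]$.
- **Final row.** It has coefficient $2$ at $(+,N)$ and the entry $b$ in column $\star$. One variable is both its entry in $[+,N]$ and its coefficient at $(-,0)$.

No entry is assigned twice. Indeed, let $i-i'=k(p+e)+\iota\neq0$ with $|\iota|\le1$. Then $|k|\le p/4$, and $i-i'\equiv\iota-2ek\not\equiv0\pmod{p+3e}$. If $\iota=0$, then $i-i'$ is also $2ek$ modulo $p-e$ and $4ek$ modulo $p-3e$. Both are nonzero, because the moduli are odd and exceed $|k|$.

**The Equations.** In a completion, the start row gives $u_0^+=u_0^-=:t$. The final row gives $b=2a+2tu_N^+$.

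In a step row, column $[e,i]$ gives $\bar u_i=u_i^e$. Column $[-e,i]$ then gives $u^e_{i+1}=\sum u^e_{i'}u^{-e}_{i''}$. The sum runs over $i'=i+k(p+e)$ and $i''=i+k'(p-3e)$ with $i'\equiv i''\pmod{p-e}$. This congruence says $2e(k+k')\equiv0$, so $k'=-k$. Hence
$$u^e_{i+1}=u_i^+u_i^-+\sum_{0<|k|\le p/4}u^e_{i+k(p+e)}\,u^{-e}_{i-k(p-3e)}\qquad(0\le i<N).\tag{5}$$
A term is omitted unless its first index lies in $[0,N)$ and its second in $[0,N]$. Every term of the sum has a factor with index at least $i+2$. Conversely, each solution of these equations gives exactly one completion.

**Solving the Equations.** For complex $|t|\le\rho$, the right side of (5) maps the polydisc of radius $\rho$ into itself with Lipschitz constant at most $2p\rho=1/8$. So (5) has a unique solution there. It is holomorphic in $t$, and real for real $t$.

Let $\omega_i$ be the largest $|u^e_{i'}|$ with $i'\ge i$, and let $\omega_i=0$ for $i>N$. By (5), $\omega_{i+1}\le\omega_i^2+\omega_{i+2}/16$, so $\omega_{i+1}\le2\omega_i^2$. Consequently $\omega_i=\max_e|u_i^e|$, and the sum in (5) has modulus at most $\omega_i^4$.

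Let $t\ne0$. Suppose that $u_i^+$ and $u_i^-$ are nonzero, with moduli within a factor $2$ of each other. Then
$$u^e_{i+1}=u_i^+u_i^-(1+\vartheta),\qquad|\vartheta|\le2\omega_i^2<1/100.$$
So the same assumption holds for $i+1$. By induction, $u_N^+$ is $t^{2^N}$ times $2^N-1$ factors of the form $1+\vartheta$. Each $\vartheta$ is bounded and holomorphic, so it extends to $t=0$. Therefore
$$\delta(t):=t\,u_N^+(t)=\big(t\exp\psi(t)\big)^L,$$
where $\psi$ is holomorphic on $|t|<\rho$, real for real $t$, and bounded by $1/50$. In particular, $0\le\delta(t)\le(2t)^L$ on $[0,t_0]$.

Cauchy's estimate gives $|t\psi'(t)|\le1/50$ for $|t|\le\rho/2$. Since $L$ is odd, $\delta$ is strictly increasing on $[-\rho/2,\rho/2]$. So $b-2a=2\delta(t)$ determines $t$, which proves uniqueness.

Finally, let $t,a\in[0,t_0]$. Then all $|u_i^e|\le t_0$, and every variable is at most $2t_0+2pt_0^2\le\eta/10$ in absolute value. ∎
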